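\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks,citecolor=blue,linkcolor=blue}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\cond}{cond}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{On the Unbiased Square Root of Wishart Matrices:\\ Exact Formula, Gaussian Limit and Efficiency in High Dimensions}
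\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a real Wishart matrix $W\sim W_p(m,\Sigma)$, the matrix $(W/m)^{1/2}$ is a biased estimator of $\Sigma^{1/2}$, and it is in general inconsistent when $p$ is proportional to $m$. This paper determines what should replace it. We show that $\Sigma^{1/2}$ has an unbiased estimator if and only if $m\ge p$. For $m\ge p+2$ we write the minimum variance unbiased estimator $\widehat V$ as an explicit triple integral. If $p\le(1-\epsilon)m$ and $\Sigma$ has bounded condition number, every standardized linear functional of $\widehat V$ is within $O(m^{-1/2})$ of the normal law in the 1-Wasserstein distance, uniformly in $p$. Its asymptotic variance is explicit. It reduces to the Cram\'er--Rao bound when $p/m\to0$ and is in general larger otherwise. We prove that this variance is the efficiency bound of the problem: no estimator whose bias is uniformly negligible on a fixed operator-norm neighborhood of $\Sigma$ has a smaller one. When $p/m$ has a finite limit larger than one, such estimators of a diagonal entry or of the trace cannot attain the parametric rate. The existence, normality and efficiency theorems are proved for a class of operator monotone functions containing the square root.
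\end{abstract}

\section{Introduction}

Many procedures need the symmetric square root of a covariance matrix $\Sigma$. Examples are simulation with a given covariance and the computation of Wasserstein distances between Gaussian laws. In practice $\Sigma$ is known only through a Wishart matrix $W\sim W_p(m,\Sigma)$. \cite{Liu} computed the density of $W^{1/2}$ and proved that, for $\Sigma=I$ and fixed $p$,
\begin{equation}\label{liu}
W^{1/2}-\sqrt m\,I\xrightarrow{d}\tfrac12G ,
\end{equation}
with a Wasserstein bound of order $p^{2.5}/\sqrt m$. Here $G$ is a Gaussian Wigner matrix, with variances $2$ on the diagonal and $1$ off it. The simulations in that paper show that the centering $\sqrt{m-p/4}$ fits better than $\sqrt m$, and that the variances change very little even at $p/m=1/2$.

The first observation reflects a bias of order $p/m$ in $(W/m)^{1/2}$, which dominates the standard deviation of an entry once $p\gg\sqrt m$. For $p=1$ a constant factor removes the bias \citep{Hol}. For $p>1$ the bias depends on the unknown shape of $\Sigma$. The second observation suggests that $\Sigma^{1/2}$ can nevertheless be estimated almost as well for $p\asymp m$ as for fixed $p$. We find the best unbiased estimator, its limit law, and the exact price of the dimension.

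Three lines of earlier work are close to ours. \cite{Kol} used iterated bias reduction to estimate $\tr[Bf(\Sigma)]$, for $B$ of bounded nuclear norm. His estimators are asymptotically normal and attain the Cram\'er--Rao bound when $p\le m^\alpha$, $\alpha<1$, and $f$ has smoothness larger than $1/(1-\alpha)$. That theory needs much less smoothness than ours, but it does not reach $p\asymp m$.

For $p\asymp m$, random matrix theory supplies the consistent G-estimators of \cite{Gir} and \cite{Mes}. Central limit theorems are known for spectral statistics \citep{BS,BMP} and for particular G-estimators \citep{Yao}. To our knowledge, no matching lower bound for their variance was available for functionals such as $\Sigma^{1/2}$.

Finally, the recent preprint \cite{FID} constructs an unbiased estimator of the square-root trace that appears in the Fr\'echet distance between Gaussian laws. It works by pairing real observations into complex ones. We work with the real Wishart matrix itself, which is the complete sufficient statistic, and therefore obtain the estimator of minimum variance.

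Our setting is as follows. The data form an $m\times p$ matrix $X=Y\Sigma^{1/2}$, where $Y$ has independent $\cN(0,1)$ entries and $\Sigma\succ0$, and $W=X^\top X$. Throughout,
\begin{equation}\label{f}
f(x)=\int_0^\infty\frac{x}{x+\lambda}\,\rho(d\lambda),
\end{equation}
where $\rho$ is a nonzero positive measure on $(0,\infty)$ with $f(1)<\infty$. The square root corresponds to $\rho(d\lambda)=\pi^{-1}\lambda^{-1/2}d\lambda$. The class also contains $x^\alpha$ for $0<\alpha<1$ and $\log(1+x)$.

\begin{definition}
If $f(\Sigma)$ has an estimator that is unbiased for all $\Sigma\succ0$, we denote by $\widehat f$ the almost surely unique one that is a function of $W$. By the Lehmann--Scheff\'e theorem it has minimum variance. For $f(x)=\sqrt x$ we write $\widehat V=\widehat f$ and call it the unbiased square root of $W$.
\end{definition}

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and nuclear norms, $\cond(\Sigma)=\|\Sigma\|\|\Sigma^{-1}\|$, and $\sd$ for the standard deviation. For a nonzero real symmetric matrix $B$, put
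\[
\theta=\theta(\Sigma)=\tr[Bf(\Sigma)],\qquad \widehat\theta=\tr[B\widehat f\,],\qquad \beta=f(\|\Sigma\|)\,\|B\|_F .
\]
For $\lambda,\mu>0$, put
\[
A_\lambda=\Sigma(\Sigma+\lambda I)^{-1},\quad C_\lambda=(A_\lambda-A_\lambda^2)^{1/2},\quad B_\lambda=C_\lambda BC_\lambda,\quad c_{\lambda\mu}=\frac{\tr(A_\lambda A_\mu)}{m},\quad a_\lambda=\|A_\lambda\| .
\]
Then $\int a_\lambda\,\rho(d\lambda)=f(\|\Sigma\|)$ and $\int\|B_\lambda\|_F\,\rho(d\lambda)\le\beta$.

Section 2 decides when $\widehat f$ exists and computes $\widehat V$. Section 3 proves the Gaussian limit with its rate for $p\le(1-\epsilon)m$. Section 4 proves the efficiency bound. Section 5 evaluates the limiting variances for $\Sigma=I$, and Section 6 concludes.

\section{Exact form of $\widehat V$}

We first convert variances into norms of holomorphic functions, following the Hilbert space approach to unbiased estimation of \cite{Bha} and \cite{Bar}. Let $\mathbb D$ be the set of complex symmetric $p\times p$ matrices $z$ with $\|z\|<1$. Let $\langle\cdot,\cdot\rangle_{\mathcal F}$ be the Fischer inner product on polynomials in $z$, whose reproducing kernel is $e^{\tr z\bar w}$. For a partition $\kappa$ with at most $p$ parts, let $\cP_\kappa$ be the span of the polynomials $\prod_j\Delta_j(gzg^\top)^{\kappa_j-\kappa_{j+1}}$, $g\in GL_p(\mathbb C)$, where $\Delta_j$ is the $j$th leading principal minor. Put
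\[
(a)_\kappa=\prod_{j}\prod_{i=0}^{\kappa_j-1}\Big(a-\frac{j-1}{2}+i\Big).
\]

\begin{proposition}[\citealp{Hua,FK}]\label{FK}
The polynomials in $z$ are the orthogonal direct sum of the spaces $\cP_\kappa$. If $K_\kappa$ is the reproducing kernel of $\cP_\kappa$, then
\begin{equation}\label{binom}
\det(I-z\bar w)^{-a}=\sum_\kappa(a)_\kappa K_\kappa(z,w),\qquad a\in\mathbb C,\quad z,w\in\mathbb D .
\end{equation}
If $U$ is a Haar unitary matrix of size $p$, every polynomial $F=\sum F_\kappa$, $F_\kappa\in\cP_\kappa$, satisfies
$\E|F(UU^\top)|^2=\sum_\kappa\|F_\kappa\|_{\mathcal F}^2/(\frac{p+1}{2})_\kappa$.
\end{proposition}

Let $\mathcal H_m$ be the Hilbert space of holomorphic functions on $\mathbb D$ with
\[
\|F\|_m^2=\sum_\kappa\frac{\|F_\kappa\|^2_{\mathcal F}}{(m/2)_\kappa}<\infty ,
\]
where $F_\kappa$ must vanish if $\kappa$ has more than $m$ parts. For matrix-valued $F$ we sum the squared norms of the entries. We write $F^{(k)}$ for the homogeneous part of degree $k$.

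Fix $\Sigma$, and for $z\in\mathbb D$ define
\[
\Sigma_z=\Sigma^{1/2}(I+z)\Sigma^{1/2},\qquad
L_z=\det(I+z)^{-m/2}\exp\big\{\tfrac12\tr[z(I+z)^{-1}Y^\top Y]\big\},\qquad \cS T(z)=\E_\Sigma[TL_z].
\]
For real $z$, the variable $L_z$ is the likelihood ratio of $\Sigma_z$ to $\Sigma$, so that $\cS T(z)=\E_{\Sigma_z}T$.

\begin{lemma}\label{iso}
(i) The map $\cS$ is an isometry from the square integrable functions of $W$ onto $\mathcal H_m$. It sends the component of $T$ in the Wiener chaos of order $2k$ of $Y$ to $(\cS T)^{(k)}$.

(ii) Let $m\ge p+1$, and let $Z$ be the upper left $p\times p$ corner of $UU^\top$, with $U$ Haar unitary of size $m-1$. Then $\|F\|_m^2=\lim_{r\uparrow1}\E|F(rZ)|^2$. Consequently, for matrix-valued holomorphic $M$ and $F$,
\begin{equation}\label{mult}
\|MF\|_m\le\sup_{z\in\mathbb D}\|M(z)\|\cdot\|F\|_m .
\end{equation}
\end{lemma}

\begin{proof}
(i) The Hermitian part of $(I+z)^{-1}$ exceeds $I/2$ on $\mathbb D$. A Gaussian integration then gives $\E[L_z\overline{L_w}]=\det(I-z\bar w)^{-m/2}$, which is the reproducing kernel of $\mathcal H_m$ by \eqref{binom}. The $L_z$ span a dense set of functions of $W$, by uniqueness of Laplace transforms. This proves the isometry. By the heat equation, the part of $L_z$ of degree $k$ in $z$ is a combination of Hermite polynomials of degree $2k$ in $Y$. This gives the second claim, because chaos projections commute with left rotations of $Y$ and so preserve functions of $W$.

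(ii) A polynomial in $\cP_\kappa$, viewed as a function of the corner of a matrix of size $m-1$, lies in the space $\cP_\kappa$ of that size and has the same Fischer norm. Apply Proposition \ref{FK} in size $m-1$.
\end{proof}

The Woodbury formula and the bound on the Hermitian part of $(I+z)^{-1}$ give
\begin{equation}\label{Az}
A_\lambda(z):=(I+\lambda\Sigma_z^{-1})^{-1}=A_\lambda+C_\lambda z(I+A_\lambda z)^{-1}C_\lambda,\qquad
\|A_\lambda(z)\|\le\frac{2\|\Sigma\|}{2\|\Sigma\|+\lambda}\le\min(1,2a_\lambda).
\end{equation}
Hence $f(\Sigma_z)=\int A_\lambda(z)\rho(d\lambda)$ is holomorphic on $\mathbb D$ and continuous on its closure. The function $\phi(z)=\tr[Bf(\Sigma_z)]$ has the homogeneous parts
\begin{equation}\label{phik}
\phi^{(k)}=(-1)^{k-1}\int q_k[B_\lambda,A_\lambda]\,\rho(d\lambda),\qquad q_k[B,A](z)=\tr[Bz(Az)^{k-1}],\qquad k\ge1 .
\end{equation}

\begin{theorem}\label{exist}
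The matrix $f(\Sigma)$ has an unbiased estimator if and only if $m\ge p$. In that case $\widehat f$ has finite variance for every $\Sigma$, and $\cS\widehat\theta=\phi$. If $m\ge p+1$, then
\begin{equation}\label{coe}
\Var\widehat\theta=\E\big|\tr[Bf(\Sigma_Z)]-\tr[Bf(\Sigma)]\big|^2 .
\end{equation}
\end{theorem}

\begin{proof}
Differentiating \eqref{binom} at $a=0$ gives, for real symmetric $A$,
\begin{equation}\label{logdet}
\frac1k\tr(zA)^k=\sum_{|\kappa|=k}\frac{d(a)_\kappa}{da}\Big|_{a=0}K_\kappa(z,A).
\end{equation}

Let $m\ge p$. If $\kappa_3\ge2$, then $(a)_\kappa$ has at least a double zero at $a=0$. So \eqref{logdet} involves only partitions with $\kappa_3\le1$, and the same holds for its derivative in $A$, which is $q_k[B,A]$. For such partitions of $k$,
\[
\frac{((p+1)/2)_\kappa}{(m/2)_\kappa}\le\frac{((p+1)/2)_\kappa}{(p/2)_\kappa}\le C\prod_{j=1}^p(1+\kappa_j)^{1/2}\le C'k ,
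\]
where in this proof constants may depend on $p$, $\Sigma$ and $B$. Proposition \ref{FK} and the bound $\|B_\lambda\|_F\le Ca_\lambda(1-a_\lambda)$ now give
\[
\|q_k[B_\lambda,A_\lambda]\|_m\le C\sqrt k\,\sup_{\mathbb D}|q_k[B_\lambda,A_\lambda]|\le C\sqrt k\,(1-a_\lambda)a_\lambda^{k}.
\]
Since $\sum_kka^{2k}=a^2/(1-a^2)^2$, Minkowski's inequality yields $\|\phi-\phi(0)\|_m\le C\int a_\lambda\,\rho(d\lambda)<\infty$. By Lemma \ref{iso}, some function of $W$ is square integrable under $\Sigma$ and unbiased for $\theta(\Sigma')$ whenever $0\prec\Sigma'\prec2\Sigma$. The ranges obtained from two choices of $\Sigma$ share an open set, so the two estimators agree almost everywhere by uniqueness of Laplace transforms. This proves existence, and \eqref{coe} follows from Lemma \ref{iso}(ii).

Let $m<p$ and $\kappa=(1,\dots,1)$, with $p$ parts, so that $\cP_\kappa=\mathbb C\det z$. By \eqref{binom}, the $\cP_\kappa$-component of $z\mapsto L_z$ has squared $L^2$ norm proportional to $(m/2)_\kappa=0$. If $T$ is integrable under every covariance, we may differentiate $\E_{I+z}T$ under the integral sign, so its Taylor series has no $\cP_\kappa$-component. But the part of $\tr f(I+z)$ of degree $p$ is a nonzero multiple of $\tr z^p$, by \eqref{phik}. Its $\cP_\kappa$-component is nonzero by \eqref{logdet}, since $(a)_\kappa$ has a simple zero at $0$.
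\end{proof}

To compute $\widehat V$ we use integration by parts. Let $\nabla$ be the matrix with entries $\frac12(1+\delta_{ij})\partial/\partial W_{ij}$, acting on matrix functions by matrix multiplication, and put
\[
\cD R=2\nabla R+(m-p-1)W^{-1}R .
\]
The following is a form of the Stein--Haff identity \citep{Haff}. It follows from Gaussian integration by parts in the rows of $X$.

\begin{proposition}\label{SH}
Let $m\ge p$ and $R=WQ(W)$, where $Q$ is continuously differentiable on the positive semidefinite cone, and $Q$ and its first derivatives are bounded. Then $\Sigma^{-1}\E R=\E\,\cD R$.
\end{proposition}

Let $l_1,\dots,l_p$ be the eigenvalues of $W$. For $\operatorname{Re}x>0$ define
\[
R(x)=W(W+xI)^{-1},\qquad N(x)=I-R(x),\qquad \chi(x)=x^{m-p}\prod_{i=1}^p(l_i+x).
\]
We take $\chi(x)^{1/2}$ to be the product of the principal roots of the $m$ linear factors. Since $2\nabla(W+xI)^{-1}=-(W+xI)^{-2}-(W+xI)^{-1}\tr(W+xI)^{-1}$, we have
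\begin{equation}\label{DR}
\cD R(x)=\frac{\chi'(x)}{\chi(x)}N(x)-N'(x).
\end{equation}

\begin{theorem}\label{formula}
Let $m\ge p+2$ and $\zeta_a=\frac12+i\tau_a$ for $a=1,2$. Then
\[
\widehat V=\frac{1}{4(2\pi)^{3/2}}\int_0^\infty\!\!\iint_{\mathbb R^2}
\frac{|\tau_1-\tau_2|\,(\bar\zeta_1+\bar\zeta_2)^{1/2}}{\bar\zeta_1^{\,2}\,\bar\zeta_2^{\,2}}\;
\frac{\chi(u)\,\big[R(u\zeta_1)+R(u\zeta_2)-2R(u)\big]}{\chi(u\zeta_1)^{1/2}\,\chi(u\zeta_2)^{1/2}}\;d\tau_1\,d\tau_2\,\frac{du}{\sqrt u},
\]
and the integral converges absolutely.
\end{theorem}

\begin{proof}
\emph{Step 1: a divergence identity.} For $x_0,x_1,x_2$ in the right half-plane, with $x_1,x_2\ne x_0$, write $N_a=N(x_a)$ and
\[
H=\frac{\chi(x_0)}{\chi(x_1)^{1/2}\chi(x_2)^{1/2}},\qquad P=H\,[R(x_1)+R(x_2)-2R(x_0)],\qquad J=\frac{x_1-x_2}{(x_1-x_0)^2(x_2-x_0)^2}.
\]
Put $N_{ab}=(N_a-N_b)/(x_a-x_b)$, with $N_{aa}=N'(x_a)$, and $\partial_a=\partial/\partial x_a$. We have $(W+x_aI)^{-1}R(x_b)=N_{ab}$ and
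\[
2\nabla H=H\big[2(W+x_0I)^{-1}-(W+x_1I)^{-1}-(W+x_2I)^{-1}\big].
\]
The product rule $\cD(HR)=H\cD R+2(\nabla H)R$ and \eqref{DR} give
\[
\cD[HR(x_0)]=\partial_0(HN_0)-H(N_{01}+N_{02}),\qquad
\cD[HR(x_a)]=-2\partial_a(HN_a)+H(2N_{0a}-N_{12})
\]
for $a=1,2$. Also $\sum_aN_a\partial_aJ=J(N_{12}-2N_{01}-2N_{02})$. Therefore $J\,\cD P=-2\sum_{a=0}^2\partial_a(JHN_a)$. For $\lambda\in(0,\infty]$, let $\omega=\exp\{-(2x_0-x_1-x_2)/(2\lambda)\}$. Since $P=H(2N_0-N_1-N_2)$, Proposition \ref{SH} gives
\begin{equation}\label{div}
(\Sigma^{-1}+\lambda^{-1}I)\,\E[\omega JP]=-2\sum_{a=0}^2\partial_aF_a,\qquad F_a=\E[\omega JHN_a].
\end{equation}

\emph{Step 2: integration.} Substitute $x_0=u$ and $x_a=u\zeta_a$, and put $n=m-p\ge2$. Then $J=iu^{-3}j$ with $j=(\tau_1-\tau_2)/(\bar\zeta_1\bar\zeta_2)^2$, and
\[
u^2\sum_{a=0}^2\partial_aF_a=\frac{\partial}{\partial u}(u^2F_0)+\sum_{a=1}^2\frac{\partial}{\partial\zeta_a}(uF_a-u\zeta_aF_0).
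\]
Because $|l+u\zeta_a|\ge(l+u)/2$ for $l\ge0$, we have the bounds
\begin{equation}\label{bounds}
|\omega|\le1,\qquad |jH|\le C|\zeta_1\zeta_2|^{-2},\qquad \|N_a\|\le1,\qquad \|R(x_a)\|\le\min(1,2\|W\|/u),
\end{equation}
with $C$ depending on $m$ and $p$. Multiply \eqref{div} by $u^2/i$ and integrate over $u_0\le u\le u_1$, $-t\le\tau_2\le\tau_1\le t$. The boundary term on $\tau_1=\tau_2$ vanishes because $J=0$ there. By \eqref{bounds}, the terms on $|\tau_a|=t$ vanish as $t\to\infty$, and then the term on $u=u_1$ vanishes as $u_1\to\infty$. We obtain
\[
(\Sigma^{-1}+\lambda^{-1}I)\int_{u_0}^\infty\!\!\iint_{\tau_1>\tau_2}\omega j\,\E P\,d\tau\,\frac{du}{u}
=2\iint_{\tau_1>\tau_2}\E\big[\omega jH(W+uI)^{-1}\big]_{u=u_0}d\tau .
\]
As $u_0\to0$ we have $\omega H\to(\zeta_1\zeta_2)^{-n/2}$, and $\E W^{-1}=\Sigma^{-1}/(n-1)$. The Cauchy form of Selberg's integral \citep{FW} states that, for $\alpha+\alpha'>2$,
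\[
\iint_{\mathbb R^2}\frac{|\tau_1-\tau_2|\,d\tau}{(\zeta_1\zeta_2)^{\alpha}(\bar\zeta_1\bar\zeta_2)^{\alpha'}}
=\frac{8\pi^{3/2}\,\Gamma(\alpha+\alpha'-\frac32)\Gamma(\alpha+\alpha'-2)}{\Gamma(\alpha)\Gamma(\alpha-\frac12)\Gamma(\alpha')\Gamma(\alpha'-\frac12)}.
\]
For $\alpha=n/2$ and $\alpha'=2$ the value is $8\pi(n-1)$. By dominated convergence, the boundary term tends to $8\pi\Sigma^{-1}$, so the triple integral tends to $8\pi(I-A_\lambda)$, where $A_\infty=0$. Subtracting this from the case $\lambda=\infty$ and symmetrizing in $\tau_1,\tau_2$ gives
\[
A_\lambda=\frac1{16\pi}\int_0^\infty\!\!\iint_{\mathbb R^2}(1-\omega)\,\frac{|\tau_1-\tau_2|}{\bar\zeta_1^{\,2}\bar\zeta_2^{\,2}}\,\E P\,d\tau\,\frac{du}{u}.
\]

\emph{Step 3: the square root.} Integrate against $\rho(d\lambda)=\pi^{-1}\lambda^{-1/2}d\lambda$. We have
\[
\int(1-\omega)\,d\rho=\sqrt{2u(\bar\zeta_1+\bar\zeta_2)/\pi},\qquad \int|1-\omega|\,d\rho\le C\sqrt{u|\zeta_1\zeta_2|}.
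\]
By \eqref{bounds}, the integral in $(\lambda,u,\tau)$ with $P$ in place of $\E P$ converges absolutely and is bounded by $C\|W\|^{1/2}$. Fubini's theorem shows that the stated function of $W$ has expectation $\Sigma^{1/2}$, so it equals $\widehat V$.
\end{proof}

\begin{remark}
The matrix $\widehat V$ has the same eigenvectors as $W$, and the integral is three-dimensional for every $p$. The weight $J$ is borrowed from the supersymmetric treatment of orthogonal ensembles \citep{VWZ}, although the proof does not use supersymmetry.
\end{remark}

\section{Asymptotic distribution and convergence rate of $\widehat V$}

Let $d_W(\xi,\xi')=\sup|\E h(\xi)-\E h(\xi')|$, where the supremum is over 1-Lipschitz functions $h$. For $p<m$, define
\begin{equation}\label{sigma}
\sigma^2=2\iint\left[\frac{\tr(B_\lambda B_\mu)}{1-c_{\lambda\mu}}+\frac{\tr(B_\lambda A_\mu)\tr(B_\mu A_\lambda)}{m(1-c_{\lambda\mu})^2}\right]\rho(d\lambda)\rho(d\mu).
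\end{equation}

\begin{theorem}\label{clt}
Fix $\epsilon\in(0,1)$. There are a constant $C$ and a sequence $\eta_m\to0$, depending only on $\epsilon$, with the following property. If $p\le(1-\epsilon)m$ and $v^2=m\Var\widehat\theta$, then for all $\Sigma$, $B$ and $f$,
\[
d_W\left(\frac{\sqrt m\,(\widehat\theta-\theta)}{v},\ \cN(0,1)\right)\le\frac{C\beta^2}{v^2\sqrt m},\qquad |v^2-\sigma^2|\le\eta_m\beta^2 .
\]
For $f(x)=\sqrt x$ we have $\beta^2\le2\cond(\Sigma)v^2$, so the distance is at most $2C\cond(\Sigma)/\sqrt m$.
\end{theorem}

\begin{remark}\label{series}
For all $m$ and $p$, and $k\ge1$, define
\begin{equation}\label{sigmak}
\sigma_k^2=2\iint\Big[c_{\lambda\mu}^{k-1}\tr(B_\lambda B_\mu)+\frac{k-1}{m}\,c_{\lambda\mu}^{k-2}\tr(B_\lambda A_\mu)\tr(B_\mu A_\lambda)\Big]\rho(d\lambda)\rho(d\mu).
\end{equation}
This equals $\frac2km^{1-k}\|\int\sum_{j=1}^kA_\lambda^{\otimes(j-1)}\otimes B_\lambda\otimes A_\lambda^{\otimes(k-j)}\rho(d\lambda)\|_F^2$. Hence
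\[
0\le\sigma_k^2\le2k(p/m)^{k-1}\beta^2 ,
\]
and $\sigma^2=\sum_k\sigma_k^2$ for $p<m$. The first term $\sigma_1^2=2\|\int B_\lambda\,\rho(d\lambda)\|_F^2$ is the Cram\'er--Rao bound for one observation. Thus $v^2=\sigma_1^2+o(\beta^2)$ whenever $p/m\to0$, however slowly.
\end{remark}

The integral in Theorem \ref{formula} oscillates, and we do not analyze it directly. We compare $\widehat f$ with the G-estimator of \cite{Gir} and \cite{Mes}. For $m>p$, let $\gamma_\lambda$ be the unique positive solution of $\chi'(\gamma)/\chi(\gamma)=1/\lambda$, that is, of
\begin{equation}\label{gamma}
\gamma/\lambda=m-\tr R(\gamma),
\end{equation}
and put
\[
R_\lambda=R(\gamma_\lambda),\qquad \widetilde f=\int R_\lambda\,\rho(d\lambda),\qquad\widetilde\theta=\tr[B\widetilde f\,].
\]
The key point is that $R_\lambda$ nearly solves the unbiasedness equation, and that \eqref{mult} makes this equation stable in $L^2$.

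\begin{proposition}\label{close}
If $m\ge p+1$, then for every $\Sigma$ and every unit vector $e$,
\[
\big(\E\|(\widetilde f-\widehat f\,)e\|^2\big)^{1/2}\le\frac{f(2\|\Sigma\|)}{4(m-p)} .
\]
\end{proposition}

\begin{proof}
Fix $\lambda$, write $R=R_\lambda$ and $N=I-R$, and put
\[
g=1-\frac{\tr R}{m}=\frac{\gamma_\lambda}{m\lambda},\qquad h=1-\frac{\tr(2R-R^2)}{m}=\frac{m-p+\tr N^2}{m}.
\]
Both numbers lie in $[1-p/m,1]$. Implicit differentiation gives $\nabla\gamma_\lambda=-N^2/(mh)$, and $N'(\gamma_\lambda)=NR/\gamma_\lambda$. By \eqref{DR} and the chain rule,
\begin{equation}\label{resid}
R+\lambda\cD R=I+\cE,\qquad \cE=-\frac{NR}{mg}\Big(I-\frac{2N^2}{mh}\Big),\qquad\|\cE\|\le\frac1{4(m-p)} .
\end{equation}
Apply Proposition \ref{SH} with covariance $\Sigma_z$, for real $z$. This gives $(I+\lambda\Sigma_z^{-1})\cS R(z)=I+\cS\cE(z)$. By analytic continuation,
\begin{equation}\label{key}
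\cS R(z)-A_\lambda(z)=A_\lambda(z)\,\cS\cE(z),\qquad z\in\mathbb D .
\end{equation}
By Lemma \ref{iso}, \eqref{Az} and \eqref{resid}, the right side applied to $e$ has $\mathcal H_m$ norm at most $\frac{2\|\Sigma\|}{2\|\Sigma\|+\lambda}\cdot\frac{1}{4(m-p)}$. Integrate against $\rho$ and use the isometry again.
\end{proof}

Proposition \ref{close} suffices for $B$ of small rank. General $B$, such as $B=I$, requires a second step. In the next two lemmas, $p\le(1-\epsilon)m$, the integer $m$ exceeds a threshold $m_0(\epsilon)$, and constants depend on $\epsilon$ but not on $m,p,\Sigma,B,\lambda$ or $f$. Let $s$ be the least singular value of $Y$. Then $\sqrt m/s$ and $\|Y\|/\sqrt m$ have sixteenth moments bounded by $C$ \citep[Section 10]{HMT}. Since $\gamma_\lambda\ge\epsilon m\lambda$,
\begin{equation}\label{Rnorm}
\|R_\lambda\|\le a_\lambda\max\{1,\|Y\|^2/(\epsilon m)\}.
\end{equation}

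Call a scalar \emph{admissible} if it is a fixed polynomial in $1/m$, $1/g$, $1/h$ and the traces $m^{-1}\tr R^i$, $i\ge1$. Call a matrix admissible if it is a fixed finite sum $\sum_{j\ge1}c_jR^j$ with admissible coefficients. Only finitely many such expressions occur below, and constants may depend on them.

\begin{lemma}\label{deriv}
Let dots denote derivatives along a line $Y+t\Delta$ with $\|\Delta\|_F=1$. Then
\[
\|\dot R\|_F\le C\|R\|/s,\qquad\|\ddot R\|_F\le C\|R\|/s^2 .
\]
An admissible scalar $c$ and an admissible matrix $Q$ satisfy
\[
\sd(c)\le C/m,\qquad\|Q\|\le C,\qquad\sd(\tr BQ)\le Ca_\lambda\|B\|_F/\sqrt m .
\]
\end{lemma}

\begin{proof}
Since $\|Y\Sigma^{1/2}W^{-1/2}\|=1$ and $\|\Sigma^{1/2}W^{-1/2}\|=1/s$, we can write $\dot W=W^{1/2}\Xi_1W^{1/2}$ and $\ddot W=W^{1/2}\Xi_2W^{1/2}$ with $\|\Xi_j\|_F\le2/s^j$. Put $\ell=\log\gamma_\lambda$ and $S=(NR)^{1/2}$. Differentiating $R=I-(I+e^{-\ell}W)^{-1}$ gives
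\[
\dot R=S\Psi S,\qquad\ddot R=S(\Phi-\ddot\ell I)S,\qquad\Psi=\Xi_1-\dot\ell I,\qquad\Phi=\Xi_2-2\dot\ell\,\Xi_1+\dot\ell^2I-2\Psi R\Psi .
\]
Differentiating \eqref{gamma} and using $mg-\tr S^2=mh$ gives
\[
mh\,\dot\ell=-\tr(S^2\Xi_1),\qquad mh\,\ddot\ell=-\tr(S^2\Phi)-mg\,\dot\ell^2 .
\]
In turn, we find $|\dot\ell|\le C/(s\sqrt m)$, $\|\Psi\|_F\le C/s$, $\|\Phi\|_F\le C/s^2$ and $|\ddot\ell|\le C/(s^2\sqrt m)$. As $\|S\|^2\le\|R\|$, the first two bounds follow. They imply $|\dot c|\le C/(s\sqrt m)$. Since $\|R^j\|_F\le\sqrt m\|R\|$, they also imply $\|\dot Q\|_F\le C\|R\|/s$. Admissible expressions are bounded because $g,h\ge\epsilon$. The Gaussian Poincar\'e inequality and \eqref{Rnorm} finish the proof.
\end{proof}

\begin{lemma}\label{refined}
We have $\sd(\widetilde\theta-\widehat\theta)\le C\beta m^{-3/2}$.
\end{lemma}

\begin{proof}
Let $\delta=\lambda\,\partial/\partial\lambda$, and write $A$ for the function $A_\lambda(z)$. For $F\in\mathcal H_m$, put $\sd(F)=\|F-F(0)\|_m$, so that $\cS$ preserves $\sd$. We have
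\[
\delta A=A^2-A,\qquad A\,\delta A=\tfrac12(\delta^2A+\delta A),\qquad\delta R=-(g/h)NR .
\]
Thus $\delta$ preserves admissibility, and $\|\delta^jA\|\le Ca_\lambda$ on $\mathbb D$ for $j\le2$. Since $m\cE$ is admissible, applying $\delta^j$ to \eqref{key} and using \eqref{mult} gives
\begin{equation}\label{first}
\|\cS\delta^jR-\delta^jA\|_m\le Ca_\lambda\sqrt p/m\le Ca_\lambda m^{-1/2},\qquad j=1,2 .
\end{equation}
With Lemma \ref{deriv}, this shows that $\sd(\tr B\delta^jA)\le Ca_\lambda\|B\|_Fm^{-1/2}$. The same bound therefore holds for $\sd(\tr[BA\,\delta A])$.

Let $\bar c=\E[h/g^2]$. By \eqref{resid},
\[
\cE=\frac{\bar c}{m}\,\delta R+\cE',\qquad\cE'=\frac{h/g^2-\bar c}{m}\,\delta R+\frac{2N^3R}{m^2gh},
\]
and $\E\|\cE'\|_F^2\le Cm^{-3}$ by Lemma \ref{deriv}. Substituting in \eqref{key},
\[
\cS R-A=\frac{\bar c}{m}A\,\delta A+\frac{\bar c}{m}A(\cS\delta R-\delta A)+A\,\cS\cE' .
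\]
The last two terms have norm at most $Ca_\lambda m^{-3/2}$, by \eqref{mult} and \eqref{first}. Hence $\sd(\tr[B(\cS R-A)])\le Ca_\lambda\|B\|_Fm^{-3/2}$. Integrate against $\rho$.
\end{proof}

The last lemma computes the variance degree by degree. On homogeneous polynomials of degree $k$, put $\langle\cdot,\cdot\rangle_*=(2/m)^k\langle\cdot,\cdot\rangle_{\mathcal F}$. For fixed $k$ and $m\to\infty$, we have $(m/2)_\kappa=(m/2)^k(1+O(1/m))$, so
\begin{equation}\label{star}
|\langle F,F'\rangle_m-\langle F,F'\rangle_*|=O(1/m)\,\|F\|_m\|F'\|_m .
\end{equation}

\begin{lemma}\label{wick}
If $p\le c_0m$, then $\big|m\|\phi^{(k)}\|_*^2-\sigma_k^2\big|\le C\beta^2/m$, where $C$ depends only on $k$ and $c_0$.
\end{lemma}

\begin{proof}
The product $\langle\cdot,\cdot\rangle_*$ is the $L^2$ product for a circular complex symmetric Gaussian matrix with $\E z_{ij}\bar z_{i'j'}=(\delta_{ii'}\delta_{jj'}+\delta_{ij'}\delta_{ji'})/m$. Expand $\langle q_k[B_\lambda,A_\lambda],q_k[B_\mu,A_\mu]\rangle_*$ by Wick's formula. Each of the $2^kk!$ terms is $m^{-k}$ times a product of traces of words in which matrices with index $\lambda$ and matrices with index $\mu$ alternate.

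There are at most $k$ traces, with equality exactly for the $2k$ pairings that match the two cyclic words by a rotation or a reflection. Two of these give $\tr(B_\lambda B_\mu)(mc_{\lambda\mu})^{k-1}$. The other $2(k-1)$ give $\tr(B_\lambda A_\mu)\tr(B_\mu A_\lambda)(mc_{\lambda\mu})^{k-2}$. A product of at most $k-1$ traces is bounded by $p^{k-2}\|B_\lambda\|_F\|B_\mu\|_F$, whether or not $B_\lambda$ and $B_\mu$ lie in the same trace. Now integrate, using \eqref{phik}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{clt}]
By \eqref{Az} and \eqref{coe}, $v\le2m\beta$. The Wasserstein distance in the theorem is at most $2$, so we may assume that $m\ge m_0(\epsilon)$.

Let $T=\sqrt m(\widetilde\theta-\E\widetilde\theta)$ and $\tilde v=\sd(T)$, and view $T$ as a function of $Y$. Integrating the bounds of Lemma \ref{deriv} against $\rho$ and using \eqref{Rnorm} shows that $T$ has two Sobolev derivatives in $L^4$, with
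\begin{equation}\label{grad}
(\E\|\operatorname{grad}T\|^4)^{1/4}\le C\beta,\qquad(\E\|\operatorname{Hess}T\|^4)^{1/4}\le C\beta/\sqrt m .
\end{equation}
The second order Poincar\'e inequality \citep{Cha,NPR} bounds $d_W(T/\tilde v,\cN(0,1))$ by an absolute constant times $\tilde v^{-2}$ times the product of these two quantities. So this distance is at most $C\beta^2/(\tilde v^2\sqrt m)$.

By Lemma \ref{refined}, $T$ and $\sqrt m(\widehat\theta-\theta)$ differ by at most $C_1\beta/m$ in $L^2$. In particular $v\le C\beta$. If $v\le2C_1\beta/m$, the first claim is trivial. Otherwise $\tilde v\ge v/2$, and the two standardized variables differ by at most $2C_1\beta/(mv)$ in $L^2$. The first claim follows.

By Lemma \ref{iso}(i) and \eqref{grad}, $\sum_k2k\|(\cS T)^{(k)}\|_m^2=\E\|\operatorname{grad}T\|^2\le C\beta^2$. With Lemma \ref{refined}, this gives
\begin{equation}\label{tail}
m\sum_{k>K}\|\phi^{(k)}\|_m^2\le C\beta^2(K^{-1}+m^{-2}).
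\end{equation}
Now $v^2=m\sum_{k\ge1}\|\phi^{(k)}\|_m^2$. Use \eqref{star} and Lemma \ref{wick} for $k\le K$, and \eqref{tail} and Remark \ref{series} for $k>K$. Letting $m\to\infty$ and then $K\to\infty$ proves the second claim.

Finally, $v^2\ge m\|\phi^{(1)}\|_m^2=\sigma_1^2$. For the square root, in a basis where $\Sigma=\operatorname{diag}(d_1,\dots,d_p)$,
\[
\sigma_1^2=2\sum_{i,j}B_{ij}^2\frac{d_id_j}{(\sqrt{d_i}+\sqrt{d_j})^2}\ge\frac12\|B\|_F^2\min_id_i .\qedhere
\]
\end{proof}

\section{Efficiency of $\widehat V$}

The excess of $\sigma^2$ over the Cram\'er--Rao bound might be an artifact of exact unbiasedness. We show that it persists for all estimators with negligible bias. In this section $m\to\infty$, the objects $p$, $\Sigma$ and $B$ may depend on $m$, and $p\le c_0m$ for a fixed $c_0$. The following notion is in the spirit of \cite{JG}.

\begin{definition}
A sequence of estimators $T=T(X)$ is asymptotically unbiased around $\Sigma$ if, for some fixed $r\in(0,1)$,
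\[
\sup\big\{|\E_{\Sigma'}T-\theta(\Sigma')|:\ (1-r)\Sigma\preceq\Sigma'\preceq(1+r)\Sigma\big\}=o(\beta/\sqrt m).
\]
\end{definition}

\begin{theorem}\label{eff}
Let $T$ be asymptotically unbiased around $\Sigma$, and fix $\epsilon>0$.

(i) If $p\le(1-\epsilon)m$, then $m\Var_\Sigma T\ge\sigma^2-o(\beta^2)$. If also $m\Var_\Sigma T=O(\beta^2)$, then
\[
m\Var_\Sigma T=\sigma^2+m\,\E_\Sigma(T-\widehat\theta)^2+o(\beta^2).
\]

(ii) If $f(x)=\sqrt x$, $(1+\epsilon)m\le p\le c_0m$, $\cond(\Sigma)$ is bounded and $B\succeq0$, then $m\Var_\Sigma T/\beta^2\to\infty$.
\end{theorem}

Thus $\widehat\theta$ is efficient for $p\le(1-\epsilon)m$, and every efficient estimator agrees with it up to $o(\beta/\sqrt m)$ in $L^2$. By Proposition \ref{close}, the G-estimator $\widetilde\theta$ is efficient in this range whenever $\|B\|_1=o(\sqrt m\|B\|_F)$, for example when $B$ has bounded rank.

The proof tests the bias against random perturbations of $\Sigma$ of bounded rank. Such mixtures stay close to the unperturbed model when the perturbation is small in operator norm, as in \cite{OMH}. We arrange the perturbation in a closed chain, so that it isolates one term of \eqref{phik}.

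\begin{lemma}\label{chain}
Let $T$ be asymptotically unbiased around $\Sigma$, with $m\Var_\Sigma T=O(\beta^2)$, and let $b=\cS T-\phi$. Then $m\langle b^{(k)},\phi^{(k)}\rangle_*=o(\beta^2)$ for every fixed $k\ge1$.
\end{lemma}

\begin{proof}
Rescale $B$ so that $\beta=1$. By \eqref{phik}, it suffices to prove that $m\langle b^{(k)},q\rangle_*\to0$ for $q=q_k[B',A]$, along every sequence of real symmetric matrices with $0\preceq A\preceq I$ and $\|B'\|_F\le1$. Constants below depend only on $k$ and $c_0$.

\emph{Step 1: the chain.} Work in an orthonormal basis in which $B'$ is diagonal. Let $\xi_0,\dots,\xi_{k-1}$ be independent and uniform on $\{\pm1\}^p$, and put
\[
w_0=m^{1/4}|B'|^{1/2}\xi_0,\qquad w_j=A^{1/2}\xi_j\quad(0<j<k),\qquad w_k=\operatorname{sgn}(B')\,w_0 .
\]
Then $\E w_kw_0^\top=\sqrt mB'$ and $\|w_j\|^2\le Cm$ for all $j$. For $y\in\mathbb C^k$, define
\[
z(y)=\frac1m\sum_{j=1}^ky_j(w_{j-1}w_j^\top+w_jw_{j-1}^\top)=\frac1m\Lambda M\Lambda^\top ,
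\]
where $\Lambda=(w_0,\dots,w_k)$ and $M$ is tridiagonal with $\|M\|\le2\|y\|$. Since $\|z(y)\|\le C\|y\|$, the function
\[
\psi_m(y)=\sqrt m\;\E_\xi[b(z(y))-b(0)]
\]
is holomorphic on a ball around $0$ that does not depend on $m$.

The coefficient of $y_1\cdots y_k$ in $\psi_m$ is $m\langle b^{(k)},q\rangle_*$. To see this, note that the polynomials $F(z)=(\tr Dz)^k$, with $D$ real symmetric, span the homogeneous polynomials of degree $k$. For such $F$, the coefficient of $y_1\cdots y_k$ in $\E_\xi F(z(y))$ is
\[
k!\Big(\frac2m\Big)^k\E\prod_{j=1}^kw_{j-1}^\top Dw_j=k!\Big(\frac2m\Big)^k\sqrt m\,q(D)=\sqrt m\,\langle F,q\rangle_* ,
\]
by the reproducing property of the Fischer kernel.

\emph{Step 2: the functions $\psi_m$ are uniformly bounded near $0$.} Let $\Lambda'$ be an independent copy of $\Lambda$, and put $O=\Lambda^\top\Lambda'/\sqrt m$. For small $\|y\|$ we have $\|MO\bar MO^\top/m\|\le1/2$, and so
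\[
\E_\Sigma\big|\E_\xi L_{z(y)}\big|^2=\E\det\big(I-MO\bar MO^\top/m\big)^{-m/2}\le\E\exp(4\|y\|^2\|O\|_F^2).
\]
Each entry $O_{ij}$ is, conditionally on one of its two vectors, a Rademacher sum of variance at most $C$. If $0<j<k$, this follows from $\|A^{1/2}w_i\|^2\le Cm$, and likewise if $0<i<k$. If $i,j\in\{0,k\}$, it follows from $\|B'\|_F\le1$. The entries are therefore uniformly sub-Gaussian, and the last expectation is bounded for small $\|y\|$. By the Cauchy--Schwarz inequality,
\[
\sqrt m\,\E_\xi[\cS T(z(y))-\cS T(0)]=\sqrt m\,\E_\Sigma\big[(T-\E_\Sigma T)\,\E_\xi L_{z(y)}\big]=O(1).
\]

Next, $z(I+A_\lambda z)^{-1}=\Lambda M_\lambda\Lambda^\top/m$, where $M_\lambda=M(I+\Lambda^\top A_\lambda\Lambda M/m)^{-1}$ is bounded for small $\|y\|$. By \eqref{Az},
\[
|\phi(z(y))-\phi(0)|\le\frac Cm\int\|\Lambda^\top B_\lambda\Lambda\|_F\,\rho(d\lambda).
\]
Each $w_i$ is a matrix $P_i$ times a sign vector, with $\tr(P_i^\top P_i)^2\le Cm$. H\"older's inequality for Schatten norms gives $\E(w_i^\top B_\lambda w_j)^2\le3\|P_i^\top B_\lambda P_j\|_1^2\le Cm\|B_\lambda\|_F^2$. Hence
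\begin{equation}\label{local}
m\,\E_\xi|\phi(z(y))-\phi(0)|^2\le C .
\end{equation}

\emph{Step 3: conclusion.} For small real $y$ we have $\|z(y)\|\le r$, so $\psi_m(y)\to0$ by asymptotic unbiasedness. By Step 2, Montel's theorem and the identity theorem, $\psi_m\to0$ uniformly near $0$ in $\mathbb C^k$. All its Taylor coefficients tend to zero, including the one computed in Step 1.
\end{proof}

\begin{proof}[Proof of Theorem \ref{eff}]
Take $\beta=1$, and note that $\cS T=\cS(\E[T\mid W])$.

(i) Since $\sigma^2$ is bounded, the first claim follows from the second by passing to subsequences. So assume that $m\Var T=O(1)$. Then $m\|b-b(0)\|_m^2=O(1)$, and
\[
m\Cov(T-\widehat\theta,\widehat\theta)=m\sum_{k\ge1}\langle b^{(k)},\phi^{(k)}\rangle_m .
\]
Each term tends to zero, by Lemma \ref{chain} and \eqref{star}. The sum over $k>K$ is $O(K^{-1/2}+m^{-1})$, by \eqref{tail}. So the left side tends to zero. The claim follows from Theorem \ref{clt} and $\E(T-\widehat\theta)=o(m^{-1/2})$.

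(ii) Suppose that $m\Var T$ is bounded along a subsequence. By \eqref{star} and Lemmas \ref{wick} and \ref{chain}, for every fixed $K$,
\[
m\Var T\ge(1-o(1))\,m\sum_{k=1}^K\|\phi^{(k)}+b^{(k)}\|_*^2\ge\sum_{k=1}^K\sigma_k^2-o(1).
\]
By homogeneity we may take $\|\Sigma\|=1$ and $\|B\|_F=1$. Since $B\succeq0$, both terms of the integrand in \eqref{sigmak} are nonnegative. Since $\cond(\Sigma)$ is bounded and $p\ge(1+\epsilon)m$, there are fixed $\lambda_0,c_1>0$ such that $c_{\lambda\mu}\ge1$ and $\tr(B_\lambda B_\mu)\ge c_1$ for $\lambda,\mu\in[\lambda_0,2\lambda_0]$. Thus $\sigma_k^2\ge2c_1\rho([\lambda_0,2\lambda_0])^2$ for all $k$. Taking $K$ large gives a contradiction.
\end{proof}

\begin{remark}
The lower bound in (i) also applies to uniformly asymptotically normal estimators, with no moment assumption. Suppose that, for real $z$ with $\|z\|\le r$, the law of $\sqrt m(T-\phi(z))/\beta$ under $\Sigma_z$ is within bounded Lipschitz distance $\epsilon_m\to0$ of $\cN(0,\nu_m(z)^2)$, with $\nu_m$ uniformly bounded. Then $\beta^2\nu_m(0)^2\ge\sigma^2-o(\beta^2)$.

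Indeed, truncate $\sqrt m(T-\theta(\Sigma))/\beta$ at the levels $\pm\epsilon_m^{-1/3}$. The truncated variable has variance at most $\nu_m(0)^2+o(1)$ under $\Sigma$. As an estimator of $d_z=\sqrt m(\phi(z)-\phi(0))/\beta$, its bias is $O(\epsilon_m^{1/3}(1+d_z^2))$. By \eqref{local}, this tends to zero on average over $z=z(y)$, which is all that Step 3 uses.
\end{remark}

\section{Numerical values}

We now return to the standard Wishart matrix. Let $\Sigma=I$, $f(x)=\sqrt x$ and $p/m\to c\in[0,1)$. The estimator $\widehat V$ does not use the information that $\Sigma=I$. Formula \eqref{sigmak} becomes
\[
\sigma_k^2=2\binom{1/2}{k}^2\Big(\frac pm\Big)^{k-1}\Big[\|B\|_F^2+(k-1)\frac{(\tr B)^2}{p}\Big].
\]
By Theorem \ref{clt} and the Cram\'er--Wold device, every corner of fixed size satisfies the following analogue of \eqref{liu}:
\[
\sqrt m\,(\widehat V-I)\xrightarrow{d}\frac{\sqrt{e(c)}}{2}\,G,\qquad e(c)=4\sum_{k\ge1}\binom{1/2}{k}^2c^{k-1}=1+\frac{c}{16}+\frac{c^2}{64}+\cdots .
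\]
Likewise, $\tr\widehat V-p\xrightarrow{d}\cN(0,t(c))$, where $t(c)=2\sum_{k\ge1}k\binom{1/2}{k}^2c^k$. Table \ref{tab} evaluates the two series; no simulation is involved.

\begin{table}[ht]
\centering
\caption{Variance inflation $e(c)$ of an entry and limiting variance $t(c)$ of the trace, for $\Sigma=I$}\label{tab}
\begin{tabular}{c|ccccc}
$c$&$0$&$1/4$&$1/2$&$3/4$&$c\uparrow1$\\\hline
$e(c)$&$1$&$1.017$&$1.036$&$1.060$&$16/\pi-4\approx1.093$\\
$t(c)$&$0$&$0.129$&$0.270$&$0.428$&$2/\pi\approx0.637$
\end{tabular}
\end{table}

For every $c<1$, the efficient variance of an entry exceeds the classical value by less than $9.3\%$. For $c>1$ both series diverge, in agreement with Theorem \ref{eff}(ii).

\section{Conclusion}

The square root of a Gaussian covariance matrix can be estimated without bias exactly when $m\ge p$, and for $m\ge p+2$ the best unbiased estimator is an explicit triple integral. For $p\le(1-\epsilon)m$ and bounded condition number, its linear functionals are normal up to an error of order $m^{-1/2}$. Their variance \eqref{sigma} takes the place of the Cram\'er--Rao bound for asymptotically unbiased estimators.

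Several questions remain open. We have not treated the critical regime $p/m\to1$, the estimation of $\sigma^2$ from data, or the positive definiteness of $\widehat V$. The lower bound is not a minimax bound, so estimators with non-negligible bias may have smaller risk on small parameter sets. The best possible rate for $p/m\to c>1$ is also not determined here.

\end{document}
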